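# Convergence of Alternating Linearization via One Lyapunov Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the convergence theorem of Kiwiel, Rosa and Ruszczyński for the alternating linearization method. The method minimizes the sum of two closed proper convex functions on $\mathbb{R}^n$, one of which is finite-valued. The proof rests on one Lyapunov inequality that holds at descent and null steps alike, so it does not matter whether the number of descent steps is finite. The theorem is obtained in full. Convergence of the objective values requires neither a minimizer nor an upper bound on the prox coefficients, and the prox centers converge to a minimizer whenever one exists. If, in addition, the coefficients are bounded, then the computed subgradients are bounded and their accumulation points certify optimality.

**Key words.** Convex programming, alternating linearization, proximal point methods, bundle methods, Lyapunov functions.

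## 1 Introduction

We are concerned with the problem

$$\text{minimize}\quad F(x):=h(x)+f(x), \tag{1.1}$$

in which $h:\mathbb{R}^n\to(-\infty,+\infty]$ is closed, proper and convex, and $f:\mathbb{R}^n\to\mathbb{R}$ is convex. The *alternating linearization method* of Kiwiel, Rosa and Ruszczyński [KRR95, KRR99] solves two proximal subproblems per iteration. The first linearizes $f$ and yields a point $z_h^k$; the second linearizes $h$ and yields a point $z_f^k$. Between them, the prox center $x^k$ either moves to $z_h^k$ (a descent step) or stays where it is (a null step).

Our aim is a simpler proof of the main result on this method, [KRR95, Thm 4.8]. Its original proof depends on seven lemmas. Progress at null steps is estimated through a parametric family of relaxed subproblems. Runs with finitely and infinitely many descent steps are treated separately, and in the latter case each null step is traced back to the preceding descent step. Optimality of the limit is then derived from the Moreau–Yosida regularization when the prox coefficients are bounded, and from limits of subgradients when they are not.

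Later work applies this theorem [LPR14] or analyzes variants of the method [DLR15, Kiw11]. The closest techniques come from proximal bundle methods [CoL93, HUL93, Kiw85, Rus06], and we use three known estimates.

(a) At a null step, the optimal value of the subproblem gains a multiple of the squared distance between successive trial points, and this distance controls the linearization error. This is a classical bundle argument [CoL93, HUL93], used for alternating linearization in [Kiw11]. A recent form is [LiaZ26, Lemmas 2 and 3].

(b) At a descent step, that optimal value loses at most a multiple of the decrease of $F$. See the proof of [KRR95, Lemma 4.5] and, for a fixed coefficient, [DuR16, Lemma 3], which refers to [Rus06].

(c) At a descent step, the squared distance from the center to any better point grows by at most a multiple of the decrease of $F$. See [Kiw85] and the proof of [KRR95, Lemma 4.6].

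For a bundle method with a fixed coefficient, Lin and Zhang [LinZ26, §4] use the gap between $F(x^k)$ and the subproblem value as a potential, which may grow by a bounded factor at descent steps. (The attributions to [CoL93, HUL93, Kiw85, Kiw11] are from memory. Our detailed comparison is with [KRR95], not with its journal version.)

Our contribution is to retain the squared distance in (a) *at descent steps too*, and to combine the three estimates in one inequality,

$$V_{k+1}+\frac{\rho_{\min}}{2}|z_h^{k+1}-z_f^k|^2\le V_k. \tag{1.2}$$

The usual separate treatment of infinitely many descent steps gives information along those steps only. That is not enough here, because the prox coefficient grows at null steps, and because the theorem concerns the entire sequences of subgradients. Inequality (1.2) controls the linearization error along the entire sequence from the outset. The parametric relaxations, the distinction between finitely and infinitely many descent steps, the tracing back of null steps and the Moreau–Yosida regularization are then all unnecessary. The same inequality also gives convergence of the centers.

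In §2 we recall the method. Inequality (1.2) is established in §3, and the theorem is deduced in §4. Only two textbook facts are quoted:

- If $\varphi$ is closed, proper and convex and $\rho>0$, then $\varphi+\frac{\rho}{2}|\cdot-x|^2$ has a unique minimizer $z$, and $\rho(x-z)\in\partial\varphi(z)$ [Roc70, Thm 31.5].
- A finite convex function on $\mathbb{R}^n$ is Lipschitz on bounded sets [Roc70, Thm 10.4].

## 2 The method

We keep the notation of [KRR95, Algorithm 3.1].

**Algorithm 2.1.**

**Step 0:** The data are $x^1\in\operatorname{dom}h$, $z_f^0\in\mathbb{R}^n$, $g_f^0\in\partial f(z_f^0)$, $\rho_1\ge\rho_{\min}>0$, $\kappa>1$, $\beta_0>0$ and $\beta_1\in(0,1)$. Steps 1–4 are performed for $k=1,2,\ldots$.

**Step 1:** With $\tilde f^k(\cdot)=f(z_f^{k-1})+\langle g_f^{k-1},\cdot-z_f^{k-1}\rangle$, let $z_h^k$ attain the minimum

$$\eta_k=\min_x\Big\{h(x)+\tilde f^k(x)+\frac{\rho_k}{2}|x-x^k|^2\Big\},$$

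and put $g_h^k=-g_f^{k-1}-\rho_k(z_h^k-x^k)$.

**Step 2:** Compute the predicted change and the linearization error,

$$v_k=h(z_h^k)+\tilde f^k(z_h^k)-F(x^k),\qquad \delta_k=f(z_h^k)-\tilde f^k(z_h^k).$$

Make a *descent step* $x^{k+1}=z_h^k$ if $F(z_h^k)\le F(x^k)+\beta_1v_k$, and a *null step* $x^{k+1}=x^k$ otherwise.

**Step 3:** After a descent step, take any $\rho_{k+1}\in[\max\{\rho_{\min},\rho_k/\kappa\},\rho_k]$. After a null step, take any $\rho_{k+1}\ge\rho_k$ if

$$\delta_k\ge\beta_0\frac{|v_k|}{|z_h^k-x^k|}, \tag{2.1}$$

and keep $\rho_{k+1}=\rho_k$ otherwise.

**Step 4:** With $\tilde h^k(\cdot)=h(z_h^k)+\langle g_h^k,\cdot-z_h^k\rangle$, let

$$z_f^k=\arg\min_x\Big\{\tilde h^k(x)+f(x)+\frac{\rho_{k+1}}{2}|x-x^{k+1}|^2\Big\},$$

and put $g_f^k=-g_h^k-\rho_{k+1}(z_f^k-x^{k+1})$.

**Remark 2.2.** The quotient in (2.1) is undefined when $z_h^k=x^k$. At such iterations we allow any $\rho_{k+1}\ge\rho_{\min}$, which covers every reading of the original rule.

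The optimality conditions of the subproblems say that $g_h^k\in\partial h(z_h^k)$ and $g_f^k\in\partial f(z_f^k)$. Hence $\tilde h^k\le h$ and $\tilde f^k\le f$. The affine function $\ell_k=\tilde h^k+\tilde f^k$ has gradient

$$s^k:=g_h^k+g_f^{k-1}=\rho_k(x^k-z_h^k)$$

and satisfies

$$F(x)\ge\ell_k(x)=F(x^k)+v_k+\langle s^k,x-z_h^k\rangle\quad\text{for all }x. \tag{2.2}$$

Taking $x=x^k$ shows that $v_k\le0$, so that $\{F(x^k)\}$ is nonincreasing, and that

$$|v_k|\ge\rho_k|z_h^k-x^k|^2=|s^k|\,|z_h^k-x^k|=|s^k|^2/\rho_k. \tag{2.3}$$

Finally, since $\tilde h^k(z_h^k)=h(z_h^k)$,

$$\eta_k=\ell_k(z_h^k)+\frac{|s^k|^2}{2\rho_k}=\ell_k(x^k)-\frac{|s^k|^2}{2\rho_k}. \tag{2.4}$$

Thus $F(x^k)-\eta_k=|v_k|-|s^k|^2/(2\rho_k)$, and (2.3) gives

$$|v_k|/2\le F(x^k)-\eta_k\le|v_k|. \tag{2.5}$$

The bounds (2.3) and (2.5) also appear in [KRR95, Lemma 4.1].

## 3 The Lyapunov inequality

For $y\in\operatorname{dom}F$, define

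$$V_k(y)=\frac{\rho_{\min}}{2}|x^k-y|^2+\big[F(x^k)-\eta_k\big]+\frac{1+\kappa}{\beta_1}\big[F(x^k)-F(y)\big]. \tag{3.1}$$

**Lemma 3.1.** *If $k\ge1$ and $F(y)\le F(x^k)$, then*

$$V_{k+1}(y)+r_k\le V_k(y),\qquad\text{where}\quad r_k=\frac{\rho_{\min}}{2}|z_h^{k+1}-z_f^k|^2.$$

**Proof.** By the definition of $g_f^k$, the quadratic function

$$Q=\tilde h^k+\tilde f^{k+1}+\frac{\rho_{k+1}}{2}|\cdot-x^{k+1}|^2$$

has zero gradient at $z_f^k$. Its Hessian is $\rho_{k+1}I$, and $h\ge\tilde h^k$, so

$$\eta_{k+1}\ge Q(z_h^{k+1})\ge Q(z_f^k)+r_k.$$

Using $\tilde f^{k+1}(z_f^k)=f(z_f^k)\ge\tilde f^k(z_f^k)$ and then completing the square, we obtain

$$\eta_{k+1}-r_k\ \ge\ \ell_k(z_f^k)+\frac{\rho_{k+1}}{2}|z_f^k-x^{k+1}|^2\ \ge\ \ell_k(x^{k+1})-\frac{|s^k|^2}{2\rho_{k+1}}. \tag{3.2}$$

At a null step, $x^{k+1}=x^k$, and either $\rho_{k+1}\ge\rho_k$ or $s^k=0$. Then (3.2) and (2.4) give $\eta_{k+1}-r_k\ge\eta_k$. Nothing else in (3.1) changes, so the assertion holds.

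At a descent step, $x^{k+1}=z_h^k$, and either $\rho_{k+1}\ge\rho_k/\kappa$ or $s^k=0$. Then (3.2), (2.4) and (2.3) give

$$\eta_{k+1}-r_k\ge\eta_k-(1+\kappa)\frac{|s^k|^2}{2\rho_k}\ge\eta_k-\kappa|v_k|.$$

As $F(x^{k+1})\le F(x^k)$, the second term of (3.1) changes by at most $\kappa|v_k|-r_k$. The first term grows by at most $|v_k|$, because (2.2) with $x=y$ yields $\langle s^k,y-z_h^k\rangle\le|v_k|$, and so

$$|x^{k+1}-y|^2-|x^k-y|^2=\frac{2}{\rho_k}\langle s^k,y-z_h^k\rangle-|x^{k+1}-x^k|^2\le\frac{2|v_k|}{\rho_{\min}}.$$

By the descent test, the third term falls by at least $(1+\kappa)|v_k|$. Adding the three changes gives $V_{k+1}(y)-V_k(y)\le-r_k$. □

## 4 Convergence

We can now prove [KRR95, Thm 4.8].

**Theorem 4.1.** *Let $h$ and $f$ be as in* (1.1). *For every run of Algorithm* 2.1:

(i) *$F(x^k)\downarrow\inf F$.*

(ii) *If $F$ has a minimizer, then $x^k\to\hat x$ for some $\hat x\in\operatorname{Arg\,min}F$.*

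(iii) *If $F$ has no minimizer, then $|x^k|\to\infty$.*

(iv) *If $F$ has a minimizer and $\sup_k\rho_k<\infty$, then $\{(g_f^k,g_h^k)\}$ is bounded, and both $g_h^k+g_f^{k-1}$ and $g_h^k+g_f^k$ tend to zero. For each accumulation point $(\hat g_f,\hat g_h)$ of this sequence, $\hat g_f\in\partial f(\hat x)$, $\hat g_h\in\partial h(\hat x)$ and $\hat g_f+\hat g_h=0$.*

**Proof.** Let $F_\infty=\lim_kF(x^k)\ge-\infty$ and $T=\{y:F(y)\le F_\infty\}$. The set $T$ contains all minimizers of $F$ and, since $F$ is closed, all accumulation points of $\{x^k\}$. If $T=\emptyset$, then $F_\infty=\inf F$, there is no minimizer, and $|x^k|\to\infty$, so the theorem holds. Assume from now on that $T\ne\emptyset$. In particular, $F_\infty$ is finite.

*The errors vanish.* Fix $y\in T$. All three terms of $V_k(y)$ are nonnegative, and Lemma 3.1 gives $V_k(y)+\sum_{j<k}r_j\le V_1(y)$. Therefore

$$z_h^k-z_f^{k-1}\to0, \tag{4.1}$$

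and $\{x^k\}$ and $\{v_k\}$ are bounded (see (2.5)). By (2.3) and (4.1), all the points $z_h^k$ and $z_f^k$ lie in one open ball. Let $L$ be a Lipschitz constant of $f$ on this ball. Then $|g_f^k|\le L$ for all $k$, and

$$0\le\delta_k=f(z_h^k)-f(z_f^{k-1})-\langle g_f^{k-1},z_h^k-z_f^{k-1}\rangle\le2L|z_h^k-z_f^{k-1}|\to0. \tag{4.2}$$

Since $F(z_h^k)=F(x^k)+v_k+\delta_k$, a null step means that $\delta_k>(1-\beta_1)|v_k|$. Whichever step is made, we thus have

$$|v_k|\le\max\Big\{\frac{F(x^k)-F(x^{k+1})}{\beta_1},\ \frac{\delta_k}{1-\beta_1}\Big\}\to0. \tag{4.3}$$

*The limit value is optimal.* If $\{\rho_k\}$ is bounded, then $|s^k|^2\le\rho_k|v_k|\to0$ by (2.3). Otherwise $\rho_{k+1}>\rho_k$ for infinitely many $k$. For each such $k$, either $s^k=0$ or (2.1) holds, so $\beta_0|s^k|\le\delta_k$ by (2.3). In both cases $s^k\to0$ along a subsequence. Passing to the limit in (2.2) along it, with $v_k\to0$ and $\{z_h^k\}$ bounded, we get $F(x)\ge F_\infty$ for every $x$. Hence (i) holds and $\operatorname{Arg\,min}F=T\ne\emptyset$, so (iii) is vacuous.

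*The centers converge.* Let $\hat x$ be an accumulation point of the bounded sequence $\{x^k\}$. Then $\hat x\in T$, so $F(\hat x)=F_\infty$, and $\{V_k(\hat x)\}$ is nonincreasing by Lemma 3.1. The last two terms of $V_k(\hat x)$ tend to zero by (2.5), (4.3) and (i). The first does so along a subsequence. Consequently $V_k(\hat x)\downarrow0$, which proves (ii).

*The subgradients.* By (2.3), (4.3) and (4.1), $z_h^k\to\hat x$ and $z_f^k\to\hat x$. If $\{\rho_k\}$ is bounded, then

$$g_h^k+g_f^{k-1}=\rho_k(x^k-z_h^k)\to0,\qquad g_h^k+g_f^k=\rho_{k+1}(x^{k+1}-z_f^k)\to0.$$

Since $|g_f^k|\le L$, the sequence $\{g_h^k\}$ is bounded as well, and $\hat g_f+\hat g_h=0$ at every accumulation point. As $h$ is closed, passing to the limit in $h(x)\ge h(z_h^k)+\langle g_h^k,x-z_h^k\rangle$ along the corresponding subsequence gives $\hat g_h\in\partial h(\hat x)$. The same argument gives $\hat g_f\in\partial f(\hat x)$, and (iv) follows. □

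**Remark 4.2.** The relation $\delta_k\to0$ is also needed in the original treatment of unbounded coefficients. It is derived in [KRR95, (4.5)] from an identity that, as printed, omits the term $h(z_h^k)-h(x^k)$. Estimate (4.2) does not involve $h$, so no control of that term is required here.
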